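# Superpolynomial Multipliers in Dual Subgradient Methods: Max-Weight Scheduling in a Switch with Constant Arrival Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The averaged primal iterates of a constant-stepsize dual subgradient method violate the constraints by $O(1/k)$ whenever the multipliers stay bounded. The standard multiplier bound is inversely proportional to the Slater margin. For scheduling problems there are also bounds that do not involve the margin. We ask whether these can be polynomial in the size of the network.

We show that they cannot, even for bipartite matchings, where the method is Max-Weight scheduling in an $N\times N$ input-queued switch. For every large $N$, with $n=\lfloor N^{1/42}\rfloor$, we construct a rate matrix of polynomial encoding length for which some queue repeatedly exceeds $2^n$. This holds at every load between $1-2^{-49n^2}$ and $1$, from every initial state, and for every way of breaking ties among matchings. The traffic is deterministic, and can be either a constant fluid or evenly spaced packets with suitable phases. We complement this with an upper bound $2^{\mathrm{poly}(N)}$ for fluid traffic, and with polynomial bounds for a single matroid and for single-commodity flows.

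**Keywords:** subgradient methods, primal averaging, Slater condition, Max-Weight scheduling, input-queued switch.

## 1 Introduction

Dual subgradient methods are a standard way to allocate resources in networks. Each constraint has a price, the users respond to the prices, and each price moves in proportion to the violation of its constraint. With a constant stepsize the prices are scaled queue lengths. The method then becomes the Max-Weight policy of Tassiulas and Ephremides [18], whose best-known application is the input-queued switch (McKeown et al. [14]).

The recovery of primal solutions by averaging the responses was studied asymptotically by Sherali and Choi [17] and by Larsson, Patriksson and Strömberg [11], among others. Nedić and Ozdaglar [15] obtained a rate. They bounded the violation of the $k$th average by $\|\mu_k\|/(k\alpha)$, where $\mu_k$ is the multiplier and $\alpha$ is the stepsize. They then bounded $\mu_k$ in terms of the Slater margin $\gamma$. The resulting constant contains the term $L^2/(2\gamma)$, where $L$ bounds the subgradients, so it diverges as a network approaches full load.

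With random arrivals such a divergence is unavoidable. Maguluri and Srikant [13] and Liang, Tang and Xu [12] analyze the switch in that setting. With constant arrivals and finitely many schedules, there is no divergence. Boundedness results of this kind begin with the perceptron cycling theorem of Block and Levin [6]. They include results on error diffusion (Adler et al. [1]), on routing at critical load (Anshelevich, Kempe and Kleinberg [5]; Andrews, Jung and Stolyar [3]), and on greedy vector balancing (Czerwiński et al. [9]). The closest to our work is that of Sharifnassab, Tsitsiklis and Golestani [16]. They bound the distance between Max-Weight and its fluid model using a constant that depends only on the network.

What these results mean for a large network depends on the size of that constant. Andrews and Zhang [4] showed that Max-Weight can have exponentially long queues when an adversary varies the channel rates over time. A switch with constant traffic has no such adversary, and there are reasons to expect a polynomial bound. Its constraints are totally unimodular, a property that gives polynomial bounds for other first-order methods (Cole et al. [8]). Zero is an optimal multiplier. Moreover, every feasible rate matrix can be served with $O(N^2)$ backlog per queue (Chang, Chen and Huang [7]).

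We show that this expectation is false. Our contributions are as follows.

- **A superpolynomial lower bound for the switch** (Proposition 4, the main result). For large $N$ and $n=\lfloor N^{1/42}\rfloor$, a specially constructed constant rate matrix produces queues longer than $2^n$ at all loads in $[1-2^{-49n^2},1]$. Hence neither the multipliers nor the constant in the $1/k$ feasibility rate can be bounded by a polynomial in $N$, $\log(1/\gamma)$ and the encoding length. To our knowledge, no superpolynomial bound was known for this system.
- **Upper bounds that locate the obstruction.** With constant feasible rates, every family of zero-one schedules on $m$ queues has a bound $m^{O(m^2)}$ (Proposition 1). A substitutability condition gives a polynomial bound (Proposition 2). Thus the worst case is polynomial for one matroid and superpolynomial for the intersection of two. These two propositions are quantitative forms of known ideas.

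The lower bound embeds in the switch a cascade of voltage multipliers, of the kind described by Dickson [10]. Each stage turns a fast oscillation into a slower one of about twice the amplitude.

Section 2 defines the problems and Section 3 proves the upper bounds. Section 4 constructs the rate matrix, and Section 5 proves the lower bound. Section 6 concludes.

## 2 Primal and Dual Problems

### 2.1 Notation and Terminology

Matrices are treated as vectors of their entries. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $u^+$ for the componentwise positive part. An iteration is also called a *slot*. An *interval* is a set of consecutive slots, and its length is the number of slots in it.

### 2.2 The Method and the Scheduling Problem

Consider minimizing a convex function $f$ over a compact convex set $X$, subject to convex constraints $g_j(x)\le0$, $j=1,\dots,m$. Let $X_\mu$ be the set of minimizers of $f(x)+\langle\mu,g(x)\rangle$ over $X$. The method is

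$$\mu_{k+1}=[\mu_k+\alpha g(x_k)]^+,\qquad x_k\in X_{\mu_k},\qquad \mu_0\ge0. \tag{1}$$

By the proof of [15, Proposition 1(a)], the averages $\hat x_k=\frac1k\sum_{i<k}x_i$ satisfy

$$g(\hat x_k)^+\le \mu_k/(k\alpha). \tag{2}$$

In the *scheduling problem*, $X$ is the convex hull of a set $\mathcal S\subseteq\{0,1\}^m$ of schedules, $f=0$, and $g(x)=\lambda-x$. The rate vector $\lambda\ge0$ is *feasible* if $\lambda\le x$ for some $x\in X$. We take the responses in $\mathcal S$, with ties broken arbitrarily:

$$\mu_{k+1}=[\mu_k+\alpha(\lambda-x_k)]^+,\qquad x_k\in\operatorname*{argmax}_{x\in\mathcal S}\langle\mu_k,x\rangle. \tag{3}$$

The stepsize only rescales the multipliers, and $\mu_k/\alpha$ is the vector of queue lengths.

In the *switch*, $\mathcal S$ is the set of $N\times N$ permutation matrices. If $\lambda$ is doubly stochastic, the rates $(1-\epsilon)\lambda$ have *load* $1-\epsilon$ and Slater margin $\gamma=\epsilon/N$. For $\mu_0=0$ and $\epsilon>0$, Lemma 3 of [15] gives

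$$\|\mu_k\|\le\alpha\big(N^2/\epsilon+\sqrt{2N}\big). \tag{4}$$

So superpolynomial queues can arise from an empty switch only when $\epsilon$ is superpolynomially small.

## 3 Bounded Multipliers without the Slater Condition

### 3.1 Zero-One Schedules

We first give an explicit form of the boundedness phenomenon of [1], [6], [16].

**Proposition 1** For any $\mathcal S\subseteq\{0,1\}^m$ and any feasible $\lambda$, the iterates (3) satisfy
$$\|\mu_k\|\le\|\mu_0\|+\alpha\,(4m^{1+m/2})^m\qquad\text{for all }k.$$

*Proof.* Let $\alpha=1$, $\mathcal T=\{-1,0,1\}^m$ and $\delta=m^{-m/2}$. Let $V$ range over the orthogonal complements of subsets of $\mathcal T$, and let $P_V$ be the projection on $V$. For $\tau\in\mathcal T$, the number $\|P_V\tau\|^2$ is a ratio of integer Gram determinants. By Hadamard's inequality, either $P_V\tau=0$ or $\|P_V\tau\|\ge\delta$. Put $R_j=(4m/\delta)^j$ and
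$$\Phi(\mu)=\max_V\big\{\|P_V\mu\|^2+R_{\operatorname{codim}V}^2\big\}.$$

We claim that $\langle P_V\mu,\tau\rangle\le0$ whenever $V$ attains the maximum, $\tau\in\mathcal T$ and $\langle\mu,\tau\rangle\le m$. We may assume $P_V\tau\neq0$. Let $j=\operatorname{codim}V$. Comparing $V$ with $\mathbb R^m$ gives $\|\mu-P_V\mu\|\le R_j$, so $\langle P_V\mu,\tau\rangle\le2mR_j$. Comparing $V$ with $V\cap\tau^\perp$ gives
$$|\langle P_V\mu,\tau\rangle|\ge\delta(R_{j+1}^2-R_j^2)^{1/2}\ge3mR_j.$$
The claim follows.

The vector $\lambda-x_k$ is a nonnegative combination of vectors $x-x_k$ with $x\in\mathcal S$ and of negated coordinate vectors. Each of these has inner product at most $m$ with every point of the segment from $\mu_k$ to $\mu_k+\lambda-x_k$. By the claim, the right derivative of $\Phi$ along this segment is nonpositive. The same holds on the segment from there to $\mu_{k+1}$, which only raises nonpositive coordinates. Hence $\|\mu_k\|^2\le\Phi(\mu_0)\le\|\mu_0\|^2+R_m^2$. ■

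### 3.2 Substitutable Resources

The next condition says that the most overpriced resources are not overused in aggregate.

**Assumption 1** *(Substitutability)* There is $\mu^*\ge0$ such that $\sum_{j\in S}g_j(x)\le0$ whenever $\mu\ge0$, $x\in X_\mu$ and $S=\{j:\mu_j-\mu_j^*>\tau\}$ for some $\tau\ge0$.

We give two examples.

- Let $X$ be a polymatroid, $f=0$ and $g(x)=\lambda-x$ with $\lambda\in X$. Every maximizer of $\langle\mu,x\rangle$ meets the rank constraint of $\{j:\mu_j>\tau\}$ with equality. So the assumption holds with $\mu^*=0$.
- Consider a single-commodity flow problem with separable convex costs and finite arc capacities. Let $g_j$ be supply plus inflow minus outflow at node $j$, and give the sink price zero. Let $(x^*,\mu^*)$ be a saddle point. Responses on each arc are monotone in the price difference. Thus $x\ge x^*$ on arcs leaving $S$ and $x\le x^*$ on arcs entering $S$, which gives the assumption.

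The proof below uses a majorization argument of the kind familiar from fair scheduling and load balancing [2], [5].

**Proposition 2** Let Assumption 1 hold, and suppose $\|g(x_k)^+\|_1\le L_1$ for all $k$. Put $D=\|(\mu_0-\mu^*)^+\|_\infty$. Then the iterates (1) satisfy
$$\|(\mu_k-\mu^*)^+\|_\infty\le D+2m\alpha L_1\qquad\text{for all }k.$$

*Proof.* Let $b(s)=sD+\alpha L_1s(2m-s)$, and write $d(S)=\sum_{j\in S}d_j$. We show by induction on $k$ that $d=\mu_k-\mu^*$ satisfies $d(S)\le b(|S|)$ for all $S$. This is clear for $k=0$.

Put $d'=d+\alpha g(x_k)$ and $s=|S|$. If $S$ has the form in Assumption 1, then $d'(S)\le d(S)$. Otherwise, one of two cases occurs.

*Case 1: $d_i\le0$ for some $i\in S$.* Then $d(S)\le b(s-1)\le b(s)-\alpha L_1$.

*Case 2: $d_i\le d_j$ for some $i\in S$ and $j\notin S$.* Then
$$d(S)\le\tfrac12\big[d(S\setminus\{i\})+d(S\cup\{j\})\big]\le\tfrac12[b(s-1)+b(s+1)]=b(s)-\alpha L_1.$$

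So $d'(S)\le b(s)$ always. Since $\mu_{k+1}-\mu^*\le(d')^+$ and $b$ is nondecreasing on $\{0,\dots,m\}$, the induction continues. Take $s=1$ to finish. ■

For a matroid with feasible rates and $\mu_0=0$, relation (2) now gives $\|g(\hat x_k)^+\|_\infty\le2m^2/k$ at every load.

## 4 A Rate Matrix That Amplifies Oscillations

The mechanism is as follows. Suppose that slowly varying numbers $u_1,\dots,u_4$ must always satisfy
$$u_1\ge-z,\qquad u_2\ge u_1+z,\qquad u_3\ge u_2-z,\qquad u_4\ge u_3+z.$$
If $z$ oscillates quickly, then $u_4\ge2(\max z-\min z)$. If $z$ is still, a slow leak returns $u_4$ to zero. Switching the oscillation on and off therefore makes $u_4$ oscillate with twice the amplitude, and $u_4$ can drive a further stage.

Queues with very small rates, which we call *valves*, will enforce these inequalities. Long cycles, which we call *clocks*, will do the switching.

### 4.1 Construction

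From now on $n$ is larger than a suitable absolute constant, and $n^{42}\le N<(n+1)^{42}$. Set
$$H=n^4,\quad E=n^8,\quad K=n^{40},\quad P=4n+3,\quad B=4^n,\quad M=B^4.$$
We identify matrix entries with arcs on $N$ vertices. Our digraph has a loop at every vertex, together with the following arcs.

*Trees.* For $l=0,\dots,n$, tree $l$ has a *spine*, which is a path of $2H$ edges from $\mathrm{top}(l)$ to $\mathrm{base}(l)$. For $l=1,\dots,n$, three *legs* of $2E$ edges are attached to tree $l-1$. Two start at $\mathrm{top}(l-1)$ and end at $\mathrm{tip}(l,1)$ and $\mathrm{tip}(l,3)$. The third starts at $\mathrm{base}(l-1)$ and ends at $\mathrm{tip}(l,2)$. Each edge gives two opposite arcs. The trees have at most $7n^9$ vertices in total.

*Clocks.* For $c=0,\dots,P$, clock $c$ is a directed cycle of length $K$ with a distinguished vertex $\mathrm{hub}(c)$. Clocks $4l,\dots,4l+3$ form *group* $l$. All trees and clocks are vertex-disjoint.

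*Valves.* A valve is a set of arcs. At each *level* $l=1,\dots,n$ there are four:

| Valve | Arcs |
|---|---|
| $(l,1)$ | $\mathrm{base}(l-1)\to\mathrm{tip}(l,1)$ |
| $(l,2)$ | $\mathrm{tip}(l,1)\to\mathrm{tip}(l,2)$ |
| $(l,3)$ | $\mathrm{tip}(l,2)\to\mathrm{tip}(l,3)$ |
| $(l,4)$ | $\mathrm{tip}(l,3)\to\mathrm{top}(l)$ and $\mathrm{base}(l)\to\mathrm{base}(l-1)$ |

Level $0$ has a single valve $(0,4)$, called the *inlet*. It is the path
$$\mathrm{base}(0)\to\mathrm{hub}(0)\to\dots\to\mathrm{hub}(P)\to\mathrm{top}(0).$$

Let $Z$ be the space of matrices supported on the digraph whose row and column sums vanish. An element of $Z$ has zero net flow across every cut, so it is constant on each valve. For the same reason, the elements vanishing on all valves form the orthogonal sum
$$Z_0=Z_{\rm tree}\oplus\operatorname{span}\{s_0,\dots,s_P\}.$$
Here $Z_{\rm tree}$ consists of the symmetric elements of $Z$ supported on the trees. The matrix $s_c$ is $1$ on the cycle arcs of clock $c$ and $-1$ on its loops.

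To an oriented path in a tree, associate the matrix with $\frac12$ on its forward arcs and $-\frac12$ on its backward arcs. Let $\sigma_l$ be this matrix for spine $l$, oriented from top to base. For $i=1,2,3$, let $\pi_{l,i}$ be this matrix for the leg of $\mathrm{tip}(l,i)$, oriented away from the tip. These matrices are orthogonal, with $\|\sigma_l\|^2=H$ and $\|\pi_{l,i}\|^2=E$. With $\pi_{l,0}=0$ and $\pi_{l,4}=\sigma_l$, put
$$A_{0,4}=\sigma_0,\qquad A_{l,i}=\pi_{l,i}-\pi_{l,i-1}-(-1)^i\sigma_{l-1}\quad(l\ge1).$$
Thus $A_v$ describes the tree paths that complete valve $v$ to a simple directed cycle.

Add the indicator matrix $\mathbf 1_v$ to $A_v$. Subtract $\frac12$ on the loop of each tree vertex incident to $v$, and $1$ on the loop of each hub incident to $v$. The result lies in $Z$. Let $a_v$ be its component orthogonal to $Z_0$. Then
$$a_v=\mathbf 1_v+A_v+e_v,$$
where $\|e_v\|^2\le P+2$. The matrix $e_v$ is symmetric on the trees, and is supported on the trees and clocks that $v$ touches. The three kinds of terms are mutually orthogonal. Hence the Gram matrix $G_{vv'}=\langle a_v,a_{v'}\rangle$ satisfies

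$$G\succeq I,\qquad |G_{vv'}-\langle A_v,A_{v'}\rangle|\le10n,\qquad \|a_v\|\le 2n^4, \tag{5}$$

and $G_{vv'}=0$ unless $v$ and $v'$ touch a common tree.

For $l=0,\dots,n$ and $j=0,\dots,3$, define
$$\beta_l=M^{-(6l+2)},\qquad \omega_{4l+j}=M^{-(6l+4+j)},\qquad T_l=2M^{6l+7},$$
and put $\rho_c=1/P-\omega_c$. Let $\lambda^0$ be $\frac14$ on tree arcs, $\rho_c$ on the cycle arcs of clock $c$, and $0$ on valves. Choose its loops to make it doubly stochastic. Its loops on the trees are then at least $\frac14$. The rate matrix is

$$\lambda=\lambda^0+\sum_{(l,i)}\beta_l\,a_{l,i}. \tag{6}$$

The sum has norm at most $1/M$ and is positive on the valves, so $\lambda$ is doubly stochastic. Its entries are rational. By Cramer's rule, their encoding length is polynomial in $N$.

### 4.2 Basic Relations

Call a permutation matrix *admissible* if it is supported on the digraph. An admissible $x$ uses each valve completely or not at all. Let $S(x)$ be the set of valves it uses, and let $\iota(x)\in\{0,1\}$ indicate whether it uses the inlet. Let $\chi_c(x)\in\{0,1\}$ indicate whether clock $c$ *turns*, meaning that $x$ contains its cycle. If $\iota(x)=1$, no clock turns. If $\iota(x)=0$, the values $\chi_c$ can be changed freely without changing the rest of $x$.

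Let $W=\operatorname{span}\{a_v\}\oplus Z_{\rm tree}$, and let $p(x)$ be the projection of $x-\lambda^0$ on $W$. It equals $\sum_{v\in S(x)}a_v$ plus an element of $Z_{\rm tree}$ of squared norm at most $14n^9$. It does not depend on the $\chi_c$, and $\|p(x)\|\le n^6$.

We first analyze an iteration without projection. A *run* is a sequence of matrices $w_t\in Z$ for $0\le t\le T_n$, and admissible $x_t$ for $0\le t<T_n$, such that

$$w_{t+1}=w_t+\lambda-x_t,\qquad\|w_t\|\le B,\qquad\langle w_t,x_t\rangle\ge\langle w_t,x\rangle-n^{10}\ \text{ for all admissible }x. \tag{7}$$

Fix a run. Valve $v$ *fires* at $t$ if $v\in S(x_t)$. Write
$$w_t=z_t+\sum_cr_c(t)s_c,\qquad z_t=h_t-\sum_v\varphi_v(t)a_v,\qquad h_t\in Z_{\rm tree}.$$
Define the *gaps* $y(t)=G\varphi(t)$, so that $y_v(t)=-\langle w_t,a_v\rangle$. The entry of $w_t$ on any arc of $v$ is $-\varphi_v(t)$. For a valve $v$ of level $l$, relation (7) gives

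$$\varphi_v(t+1)=\varphi_v(t)-\beta_l+\mathbf 1[v\text{ fires at }t],\qquad|\varphi_v(t)|\le B. \tag{8}$$

Since $\|s_c\|^2=2K$ and $\langle s_c,x\rangle=-K+2K\chi_c(x)+\iota(x)$, we have

$$r_c(t+1)=r_c(t)+\rho_c-\chi_c(x_t)-\iota(x_t)/(2K). \tag{9}$$

Up to a term independent of $x$, the weight $\langle w_t,x\rangle$ equals

$$\langle z_t,p(x)\rangle+\sum_c\big(2K\chi_c(x)+\iota(x)\big)r_c(t),\quad\text{where}\quad \langle z_t,p(x)\rangle=\langle h_t,p(x)\rangle-\sum_{v\in S(x)}y_v(t). \tag{10}$$

**Lemma 1** *(Comparison Schedules)*

(a) Some admissible $x$ has $S(x)=\emptyset$ and $\langle z_t,p(x)\rangle\ge\|h_t\|/4$.

(b) For each valve $v$, some admissible $x$ has $S(x)=\{v\}$ and $\langle z_t,p(x)\rangle\ge-y_v(t)-n^6\|h_t\|$.

*Proof.* If $h_t=0$, the identity matrix proves (a). Otherwise $\lambda^0+h_t/(4\|h_t\|)$ is doubly stochastic and vanishes on the valves. By Birkhoff's theorem it is an average of admissible permutations using no valve, and one of them satisfies (a). For (b), take the simple cycle that completes $v$, with loops elsewhere. ■

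The next lemma identifies the ladder of inequalities described at the start of this section. For a vector $\psi$ indexed by the valves, put
$$u_{l,i}=E(\psi_{l,i}-\psi_{l,i+1})\quad(i\le3),\qquad u_{l,4}=H\psi_{l,4},\qquad U_l=\max_i|u_{l,i}|.$$
Symbols whose index is not a valve or a level are zero. Let $\eta=250n^{-3}$.

**Lemma 2** *(Ladder Relations)*

(a) For every valve $(l,i)$,
$$\big|(G\psi)_{l,i}-\big(u_{l,i}-u_{l,i-1}-(-1)^iu_{l-1,4}\big)\big|\le\eta\max\{U_{l-1},U_l,U_{l+1}\}.$$

(b) Suppose that $\psi$ vanishes above level $d$, and that $|(G\psi)_v|\le Y$ at all levels up to $d$. Then $\max_lU_l\le8Y$ and
$$\Big|\sum_i(G\psi)_{d,i}-H\psi_{d,4}\Big|\le32\eta Y.$$

*Proof.* (a) The matrix $\sum_v\psi_vA_v$ has inner product $u_{l,i}$ with $\pi_{l,i}$ for $i\le3$. Its inner product with $\sigma_l$ is $u_{l,4}+(H/E)(u_{l+1,1}+u_{l+1,3})$. This gives the formula with relative error $4n^{-4}$ when $G_{vv'}$ is replaced by $\langle A_v,A_{v'}\rangle$. Only the at most twelve valves of levels $l-1,l,l+1$ contribute to the difference. Since $|\psi_{l,i}|\le2U_l/H$, relation (5) bounds their relative contribution by $240n^{-3}$.

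(b) Let $U=\max_lU_l$. Summing (a) over $i$ gives $|\sum_i(G\psi)_{l,i}-u_{l,4}|\le4\eta U$. Hence $|u_{l,4}|\le4(Y+\eta U)$ for $l\le d$. Partial sums then give $|u_{l,i}|\le7(Y+\eta U)$. So $U\le8Y$, and the second assertion follows. ■

## 5 Growth of the Multipliers

### 5.1 Clocks and Valves

By (9), modulo $1$,

$$r_c(t)\equiv\xi(t)+\theta_c(t),\qquad \theta_c(t)=r_c(0)-\omega_ct,\qquad \xi(t)=\frac tP-\frac1{2K}\sum_{s<t}\iota(x_s). \tag{11}$$

The schedules affect the phases only through the common term $\xi(t)$. We say that clock $c$ is *at position* $a$ if $\theta_c(t)$ is within $n^{-3}$ of $a$ modulo $1$. A clock is *home* if it is at position $c/(P+1)$. A group is *parked* if its four clocks are at position $0$.

**Lemma 3** *(Time Scales)* Let $0\le d\le n$.

(a) Each valve of level at most $d$ fires in every interval of length $3B/\beta_d$.

(b) Every interval of length $1/\beta_d$ contains an interval of length $2/(M\beta_d)$ in which no valve of level $d$ or higher fires. This length is $T_{d-1}$ if $d\ge1$, and $2M$ if $d=0$.

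(c) Prescribe any positions for the clocks of group $d$. Every interval of length $T_d$ contains an interval of length $2M/\beta_d$ throughout which they are at these positions.

*Proof.* By (8), the number of firings of a level-$l$ valve in $T$ slots is within $2B$ of $\beta_lT$. This proves (a). It also shows that the interval in (b) contains at most $(4n+1)(2B+1)\le B^2$ firings of the valves concerned. Since $M=B^4$, part (b) follows.

For (c), a clock of speed $\omega$ passes within $\omega$ of any point during $1/\omega$ slots. So an interval of length $2/\omega$ contains one of length $2/(M\omega)$ in which the clock is at a prescribed position. Apply this to the four clocks in turn, slowest first. ■

Let $\kappa=n^{-4}$ and $I=[1/P-1-2\kappa,\ 1/P+\kappa]\subset[-1,1]$. A slot is *regular* if, for every $c$, we have $r_c(t)\in I$, the clock turns when $r_c(t)>\kappa$, and it does not turn when $r_c(t)<-\kappa$. By (9), $r_c(t+1)\in I$ after a regular slot. By (7) and (10), the two turning rules hold whenever the inlet does not fire. A slot is *open* if no clock turns.

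Suppose that the inlet fires at $t$ and all $r_c(t)\in I$. Compare $x_t$ with the schedule of Lemma 1(a), with only clock $c$ turning. This gives

$$2Kr_c(t)\le\langle z_t,p(x_t)\rangle+2n^{10}\qquad\text{for every }c. \tag{12}$$

**Lemma 4** *(Rest)* Suppose that no valve fires in the $M$ slots preceding $t$.

(a) We have $\|h_t\|\le n^{13}$, and $r_c(t)\in I$ for all $c$.

(b) If no valve fires at $t$ either, then $y_v(t)\ge-3n^{19}$ for every valve other than the inlet. If $t$ is also open, the same holds for the inlet.

*Proof.* (a) In a slot $s$ without firings, $h_{s+1}=h_s-p(x_s)$. Lemma 1(a) and (7) give
$$\|h_{s+1}\|^2\le\|h_s\|^2-\|h_s\|/2+2n^{10}+n^{12}.$$
So $\|h_s\|$ falls below $4n^{12}$ within $B^2$ slots, and stays below $4n^{12}+n^6$ afterwards. The turning rules bring each $r_c$ from $[-B,B]$ into $I$ within $2PB$ slots, and keep it there.

(b) We have $\langle z_t,p(x_t)\rangle\le n^{19}$. Compare $x_t$ with the schedule of Lemma 1(b), turning the same clocks. For the inlet this is possible when $t$ is open. ■

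We now show that the valves act as almost ideal one-sided constraints while some group is parked. The error is much smaller than the clock length $K$. Set $\nu=n^{30}$.

**Lemma 5** *(Valve Relations)* Suppose that a fixed group is parked throughout an interval $J$. In every slot $t$ of $J$ after the first $1/\beta_0$,
$$y_v(t)\ge-\nu\ \text{ for all }v,\qquad y_v(t)\le\nu\ \text{ if }v\text{ fires at }t.$$

*Proof.* We first show that any block of $P^2$ consecutive regular slots in $J$ contains an open slot. By (9) and the length of $I$, each clock turns at most $P+1$ times in the block. A parked clock can turn only when $\xi(t)$ lies, modulo $1$, within $\kappa+n^{-3}$ of $[0,1/P]$. Over the block, $\xi(t)-t/P$ varies by at most $P^2/K$. So the four parked clocks turn only in two residue classes of slots modulo $P$. The number of slots that are not open is therefore at most
$$(P-3)(P+1)+2P=P^2-3.$$

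Next, let $\mathcal C$ be the cone of those $z\in\operatorname{span}\{a_v\}$ with $\langle z,a_v\rangle\le0$ for all $v$. Put
$$D_t=\operatorname{dist}(z_t,\mathcal C),\qquad \Gamma_t=\max_{x\text{ admissible}}\langle z_t,p(x)\rangle.$$
Since $G\succeq I$, we have $D_t\le\|h_t\|+\|(-y(t))^+\|$. Lemma 1 gives $\|h_t\|\le4\Gamma_t$ and $-y_v(t)\le(1+4n^6)\Gamma_t$. Hence $D_t\le n^7\Gamma_t$. Also, $\langle z,p(x)\rangle\le0$ for all $z\in\mathcal C$ and all admissible $x$, so $\Gamma_t\le n^6D_t$.

In a regular slot, Lemma 1(a), (7) and (10) give $\langle z_t,p(x_t)\rangle\ge-2n^{10}$. If the slot is also open, we can compare with every schedule that turns no clock, and obtain $\langle z_t,p(x_t)\rangle\ge\Gamma_t-2n^{10}$. The matrix $z_{t+1}$ is within $1/M$ of $z_t-p(x_t)$. Expanding its squared distance from the point of $\mathcal C$ nearest to $z_t$, we find that in a regular slot

$$D_{t+1}^2\le D_t^2+2n^{12}-2n^{-7}D_t\,\mathbf 1[t\text{ is open}]. \tag{13}$$

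By Lemma 3(b), the first $1/\beta_0$ slots of $J$ contain $2M$ consecutive slots without firings. The last $M$ of these are regular, so one of them, $t_0$, is open. Lemma 4 gives $D_{t_0}\le n^{22}$.

We prove by induction that $D_t\le2n^{22}$ and that $t$ is regular, for all $t\ge t_0$ in $J$. Suppose this holds through slot $t$. Let $s\le t$ be the last slot with $D_s\le n^{22}$. Split the slots $s+1,\dots,t$ into blocks of length $P^2$ and a shorter remainder. Each full block contains an open slot, and $2n^{15}>2n^{12}P^2$. So by (13), $D^2$ decreases over each full block. Therefore
$$D_{t+1}^2\le n^{44}+2n^{12}(P^2+1)\le(2n^{22})^2.$$
We also have $r_c(t+1)\in I$ for all $c$. If the inlet fires at $t+1$, then (12) and $\Gamma_{t+1}\le2n^{28}$ give $r_c(t+1)\le\kappa$ for all $c$. So slot $t+1$ is regular whether or not the inlet fires.

It follows that $y_v(t)\ge-2n^{28}$ for all $v$, and $\langle h_t,p(x_t)\rangle\le2n^{28}$. Substitute these bounds in $\langle z_t,p(x_t)\rangle\ge-2n^{10}$. Since there are $4n+1$ valves, every firing valve has $y_v(t)\le n^{30}$. ■

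### 5.2 Discharging and Charging

We will use the following observation. Consider an interval of length at most $T_d$ in which no valve above level $d$ fires. By (8), each $\varphi_v$ above level $d$ changes there by at most $2/M$. Thus

$$\text{the valves above level }d\text{ contribute at most }1\text{ to the change of any gap in the interval.} \tag{14}$$

**Lemma 6** *(Discharging)* Let $J$ be an interval of length $2M/\beta_d$ in which group $d$ is parked and no valve above level $d$ fires. In the last slot of $J$, we have $|y_v|\le2^dn^{32}$ for all valves of level at most $d$.

*Proof.* Delete the first $1/\beta_0$ slots of $J$, so that Lemma 5 applies. Let $\psi(t)$ vanish above level $d$ and equal $\varphi(t)$ minus a fixed vector at the other levels. Since $G\succeq I$, we can choose the fixed vector so that $G\psi=y$ at levels up to $d$ in the first remaining slot. By (14), $|(G\psi(t))_v-y_v(t)|\le1$ at these levels throughout $J$. Define $u(t)$ and $U_l(t)$ from $\psi(t)$.

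Suppose that $U_l\le2^lR$ for all $l$ on a final segment of $J$. By Lemma 2(b), this holds initially with $R=n^6B$. Put $e=2\nu+2\eta R$. Lemmas 2(a) and 5 give, on this segment and for $l\le d$,

$$u_{l,i}(t)\ge u_{l,i-1}(t)+(-1)^iu_{l-1,4}(t)-2^le. \tag{15}$$

A firing increases $u_{l,i}$ by at most $E$. So the same lemmas give

$$u_{l,i}(t+1)\le u_{l,i-1}(t)+(-1)^iu_{l-1,4}(t)+2^le\qquad\text{if }(l,i)\text{ fires at }t. \tag{16}$$

By (8), $u_{l,i}$ does not increase when $(l,i)$ does not fire. By Lemma 3(a), an upper bound for the right side of (16) on a final segment therefore becomes an upper bound for $u_{l,i}$ after $3B/\beta_d$ further slots.

Summing (15) over $i$ gives $u_{l,4}\ge-4\cdot2^le$. We now apply (16) to the valves in order. First, $u_{0,4}\le V_0:=e$. Once $u_{l-1,4}\le V_{l-1}$, we obtain in turn
$$u_{l,1}\le3\cdot2^le,\quad u_{l,2}\le V_{l-1}+4\cdot2^le,\quad u_{l,3}\le V_{l-1}+7\cdot2^le,\quad u_{l,4}\le V_l:=2V_{l-1}+8\cdot2^le.$$
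Thus $V_l=2^l(8l+1)e$. Partial sums of (15) also give $u_{l,i}\ge-V_l$.

After at most $3(4n+1)B/\beta_d$ slots, we may therefore replace $R$ by
$$9ne\le18n\nu+R/2.$$
There is room in $J$ for $3n$ such rounds, after which $R\le36n\nu+1$. Lemma 2(a) completes the proof. ■

A *$d$-window* is an interval of length $T_d$ in which all clocks of the groups above $d$ are home and no valve above level $d$ fires. A slot is *calm* if $y_v\ge-\nu$ for every valve other than the inlet. Put
$$S_d=n^{36}(2-1/n)^d,$$
so that $S_d\ge2^{d-1}n^{36}$ for $d\le n$.

**Lemma 7** *(Charging)* Every $d$-window contains calm slots $t$ and $t'$ such that
$$H\,|\varphi_{d,4}(t)-\varphi_{d,4}(t')|\ge S_d,$$
and $|y_v(t')|\le2^dn^{32}$ for all valves of level at most $d$.

*Proof.* By Lemma 3(c), the window contains intervals $J$ and $J'$ of length $2M/\beta_d$ in which group $d$ is home and parked, respectively. Let $t'$ be the last slot of $J'$. By Lemmas 5 and 6, it is calm and satisfies the stated bound. We find $t\in J$ by induction on $d$. Once $t$ is chosen, let $\psi$ equal $\varphi(t)-\varphi(t')$ at levels up to $d$, and zero above. By (14), $G\psi$ is within $1$ of $y(t)-y(t')$ in each coordinate.

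*Case 1: $d=0$.* All clocks are home in $J$. By Lemma 3(a) and (b), there is $t\in J$ such that no valve fires at $t$ or in the preceding $M$ slots, while the inlet fires at $t+1\in J$. No other valve fires in the window. By Lemma 4, $t$ is calm, $\|h_{t+1}\|\le n^{13}$, and all $r_c(t+1)\in I$.

The interval $[\frac1{3P^2},\frac1P-\frac1{3P^2}]$ has length at least $\frac1{P+1}$. It therefore contains $\xi(t+1)+c/(P+1)$ modulo $1$ for some $c$. By (11), $r_c(t+1)$ is congruent to a number in $[\frac1{4P^2},\frac1P-\frac1{4P^2}]$. Since $r_c(t+1)\in I$, it equals that number. Now (10) and (12) give
$$y_{0,4}(t+1)\le-\frac K{2P^2}+n^{19}+2n^{10}\le-2n^{37}.$$
No valve fires at $t$, so $y_{0,4}(t)$ differs from this gap by at most $1$. Hence $|(G\psi)_{0,4}|\ge n^{37}$. Lemma 2(b), with $Y=|(G\psi)_{0,4}|$, gives $H|\psi_{0,4}|\ge S_0$.

*Case 2: $d\ge1$.* By Lemma 3(b), $J$ contains a $(d-1)$-window. Let $s,s'$ be the calm slots given there by the induction hypothesis, and take $t=s'$.

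Below level $d$, only valve $(d-1,4)$ shares a tree with a valve of level $d$. By (5), $G_{(d,i),(d-1,4)}$ is within $\eta H$ of $-(-1)^iH$. Apply (14) in the $(d-1)$-window. For either both odd values or both even values of $i$, we obtain
$$y_{d,i}(t)\ge y_{d,i}(s)+(1-\eta)S_{d-1}-1.$$
Both $s$ and $t$ are calm, so
$$\sum_iy_{d,i}(t)\ge2(1-\eta)S_{d-1}-4\nu-2.$$

Put $\Delta=2^{d+1}n^{32}$, so that $\Delta\le8n^{-4}S_{d-1}$. The bound at $t'$ gives
$$\Sigma:=\sum_i(G\psi)_{d,i}\ge2(1-\eta)S_{d-1}-4\Delta,$$
and each term of this sum is at least $-\Delta$. The bounds at $s'$ and $t'$ give $|(G\psi)_v|\le\Delta$ below level $d$. So Lemma 2(b) applies with $Y=\Sigma+3\Delta\le2\Sigma$. It yields
$$H\psi_{d,4}\ge(1-64\eta)\Sigma\ge(2-1/n)S_{d-1}=S_d.\qquad■$$

The whole run is an $n$-window, since there are no groups or levels above $n$. Lemma 7 with $d=n$ therefore gives the following.

**Proposition 3** In every run, some entry of $w_t$ varies by at least $2^{n-1}n^{32}$.

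### 5.3 Multipliers and Primal Averages in the Switch

We now return to the projected method. We also consider a packet model, in which queue $e$ has a phase $\vartheta_e\in[0,1)$ and receives
$$\mathcal A_k(e)=\lfloor(1-\epsilon)\lambda_ek+\vartheta_e\rfloor$$
packets during the first $k$ slots. Its queues evolve by

$$\mu_{k+1}=[\mu_k+\mathcal A_{k+1}-\mathcal A_k-x_k]^+, \tag{17}$$

where $x_k$ is any permutation matrix maximizing $\langle\mu_k,x\rangle$.

**Proposition 4** *(Main Result)* Let $N$ be sufficiently large, let $n=\lfloor N^{1/42}\rfloor$, and let $\lambda$ be the doubly stochastic matrix (6). Let $0\le\epsilon\le2^{-49n^2}$, and consider the switch with rates $(1-\epsilon)\lambda$. The following hold however ties among permutation matrices are broken.

(a) For every $\alpha>0$ and $\mu_0\ge0$, the iterates (3) satisfy $\|\mu_k\|_\infty>2^n\alpha$ for some $k\le2^{49n^2}$.

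(b) There are phases $\vartheta_e$ such that, for every $\mu_0\ge0$, the packet queues (17) satisfy $\|\mu_k\|_\infty>2^n$ for some $k\le2^{49n^2}$.

(c) If $\mu_0=0$ in (3), then for some $1\le k\le2^{49n^2}$,
$$\|g(\hat x_k)^+\|_\infty\ge\frac{2^{n-2}}{Nk}.$$

Since the initial state is arbitrary, the bounds in (a) and (b) are exceeded infinitely often.

*Proof.* We prove (a) and (b) together, with $\alpha=1$. Let $F_k=0$ in case (a), and $F_k=\mathcal A_k-(1-\epsilon)\lambda k$ in case (b). Then $\|F_k\|_\infty\le1$.

We first choose the phases. In each clock, the $K$ cycle arcs have a common rate, and so do the $K-1$ loops other than the loop at the hub. Give the $j$ entries of each such class the phases $0,1/j,\dots,(j-1)/j$. Give all other entries phase $0$. Hermite's identity $\sum_{i=0}^{j-1}\lfloor a+i/j\rfloor=\lfloor ja\rfloor$ shows that the sum of $F_k$ over a class has absolute value at most $1$. An admissible permutation uses each class completely or not at all. All admissible permutations agree outside the trees and clocks. Hence

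$$|\langle F_k,x-x'\rangle|\le2\big(7n^9+2(P+1)\big)\le n^{10}-1\qquad\text{for admissible }x,x'. \tag{18}$$

The matrices $\bar\mu_k=\mu_k-F_k$ satisfy
$$\bar\mu_{k+1}=\bar\mu_k+(1-\epsilon)\lambda-x_k+\zeta_k,$$
where $\zeta_k\ge0$ is the unused service. Let $T=4BT_n=2^{48n^2+58n+3}$. Then $T\le2^{49n^2}$ and $\epsilon NT\le\frac14$.

Suppose, to reach a contradiction, that $\|\mu_k\|_\infty\le2^n$ for all $k\le T$. Summing the recursion over slots and entries gives
$$\sum_{k<T}\|\zeta_k\|_1\le2N^2(2^n+1)+\tfrac14\le B/4.$$
Entries outside the digraph have rate zero. Summing over these entries alone shows that they are scheduled at most $B/2$ times in total. So one of the $4B$ consecutive intervals of length $T_n$ has only admissible schedules and has $\sum\|\zeta_k\|_1\le\frac14$.

Renumber this interval to start at $0$. Let $w_0$ be the orthogonal projection of $\bar\mu_0$ on $Z$, and put $w_{t+1}=w_t+\lambda-x_t\in Z$. Then
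$$\mu_t=w_t+(\bar\mu_0-w_0)+F_t+\varepsilon_t,\qquad\|\varepsilon_t\|_1\le\tfrac12.$$
The matrix $\bar\mu_0-w_0$ is orthogonal to $Z$, so it gives all admissible permutations the same weight. By (18), $x_t$ satisfies the last condition in (7). Also, $w_t$ is the projection of $\mu_t-F_t-\varepsilon_t$ on $Z$, so $\|w_t\|\le N(2^n+1)+\frac12\le B$.

We have thus obtained a run in which each entry of $w_t$ varies by at most $2^n+3$. This contradicts Proposition 3, and proves (a) and (b).

For (c), let $C_k=\sum_{i<k}g(x_i)$, so that $C_k=k\,g(\hat x_k)$ for $k\ge1$. When $\mu_0=0$, iteration (3) gives
$$\mu_k(e)=\max_{0\le j\le k}\big(C_k(e)-C_j(e)\big).$$
By (a), either some $C_k(e)\ge2^{n-1}$ or some $C_j(e)\le-2^{n-1}$. The first alternative gives (c) directly. In the second, the row sums of $C_j$ equal $-\epsilon j\ge-1$. So another entry in the same row is at least $(2^{n-1}-1)/N\ge2^{n-2}/N$. ■

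## 6 Conclusions

We have studied the constant in the $1/k$ feasibility rate of primal averaging when the Slater margin is tiny or zero. Consider the switch started empty with feasible fluid rates, and take the largest queue over all such rates and all times. Propositions 1 and 4 place this quantity between $2^{\lfloor N^{1/42}\rfloor}$ and $2^{O(N^4\log N)}$ for large $N$. For a matroid on $m$ elements, the corresponding quantity is at most $2m^2$. Substitutability therefore gives a polynomial replacement for the Slater bound, and total unimodularity does not.

The fluid model of an empty, feasibly loaded switch stays at zero. So Proposition 4 also shows that the constant in fluctuation bounds such as those of [16] must be superpolynomial for the switch.

The exponent $1/42$ has not been optimized, and the correct exponent remains open. Our rate matrix uses very small and widely separated rates, and we make no claim about typical traffic or switches of practical size. It is also open whether the worst case can remain polynomial in $1/\epsilon$, as (4) allows, when $\epsilon$ is as small as $2^{-N^c}$.
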